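\documentclass[11pt,a4paper]{article}
\usepackage[scale=0.7,centering]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{Sharp decay exponents for fixation in a class of stochastic
  games with infinitely many agents and symmetric interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
  In the stochastic game of De Santis and Marinelli, agents on a
  lattice interact along a random graph that they do not know. For
  symmetric interactions, these authors stated a fixation theorem on
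  $\Z^2$, assuming translation invariance and independent edges whose
  probabilities decay with exponent $s=9$. We show that their strategy
  needs a correction in the treatment of ties. We then prove that the
  corrected strategy fixates at a Nash equilibrium on $\Z^d$, from
  arbitrary initial data and without translation invariance, if $s>d$
  and the edges are independent, or if $s>\max\{2d,d^2-d\}$ and the
  edges are arbitrarily dependent. Neither threshold can be lowered in
  this statement. For translation invariant models with symmetric
  interactions we construct other strategies, which fixate under the
  sole assumption of finite mean degree.
\end{abstract}

\section{Introduction}
This paper asks how fast the probability of a link must decay with
distance for the infinite stochastic game of E.~De Santis and
C.~Marinelli \cite{DSM} to come to rest. The answers are Theorems
\ref{thm:fix}, \ref{thm:sharp} and \ref{thm:stat}. We first describe
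them informally, in the language of games and in that of spin systems.

An agent sits at each site of $\Z^d$, and a random graph links it to
finitely many friends and enemies, whose identities it is not told. At
Poisson times it chooses one of two actions and learns the sign of its
payoff. It may also watch the actions played in a finite window around
it. The strategy of \cite{DSM} memorizes what happened in each
configuration of the window, and widens the window when this memory
proves wrong. It ends the losses of the agent after a finite time,
whatever the others do. Theorem~3 of \cite{DSM} states that if everybody
uses this strategy and the interactions are symmetric, then the game
fixates: each agent changes its action finitely often. It assumes that
$d=2$, that the model is translation invariant, and that the edges are
independent, with
\begin{equation}\label{eq:decay}
\P(\{x,y\}\in E)\leq C|x-y|^{-s}
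\end{equation}
for $s=9$.

As written, that strategy can alternate forever between two actions of
payoff zero (Proposition \ref{prop:ties}), so we amend its treatment of
ties. For the amended strategy and symmetric interactions, Theorem
\ref{thm:fix} gives fixation at a Nash equilibrium, in every dimension,
in each of two cases:
\begin{itemize}
\item[(a)] the edges are independent and $s>d$;
\item[(b)] the edges have an arbitrary joint law and
  $s>s_*(d):=\max\{2d,\,d^2-d\}$.
\end{itemize}
In the plane, $s=9$ is thus replaced by $s>2$, or by $s>4$ if
independence is dropped. No translation invariance is needed. In fact
the number of changes of an agent is bounded by a function of the graph
alone, simultaneously for all signs of the interactions and all initial
data. In case (a) this bound has finite moments of every order below
$s-d$.

Both thresholds are optimal. For $s\leq d$, condition (\ref{eq:decay})
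allows all degrees to be infinite, and the game is then undefined. For
$s<s_*(d)$, Theorem \ref{thm:sharp} gives a graph with dependent edges,
and initial data, for which fixation fails.

If the model is translation invariant, a change of strategy removes the
decay condition altogether. Theorem \ref{thm:stat} gives a strategy that
fixates in every such model with symmetric interactions and finite mean
degree. It also gives fixating strategies that keep the guarantee of
\cite{DSM} of eliminating losses against arbitrary non-anticipating
opponents. These are chosen according to the law of the degree $D$, and
a single one serves whenever $\E[D\log D]<\infty$. This includes all
locally finite translation invariant graphs with independent edges.

In physical terms, the game is a Glauber-type dynamics with memory, in
which some flips raise the energy. Earlier convergence theorems for spin
systems mostly concern dynamics without such flips, and follow two
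lines. In the first, translation invariance is used to average the
energy. S.~Nanda, C.~M.~Newman and D.~L.~Stein \cite{NNS} showed in this
way that a spin makes finitely many energy-lowering flips, and E.~De
Santis and C.~M.~Newman \cite{DSN} extended this to general
energy-lowering processes. For graphs of finite mean degree satisfying
the mass transport principle, I.~Benjamini et al.\ \cite{BCOTT} treat
synchronous majority dynamics, and C.~T.~Conley and O.~Tamuz \cite{CT}
treat an asynchronous anti-majority dynamics. In the second line,
G.~Moran \cite{Moran}, Y.~Ginosar and R.~Holzman \cite{GH}, and O.~Tamuz
and R.~J.~Tessler \cite{TT} handle majority dynamics from every initial
configuration, on graphs of bounded degree and slow growth. The tool is
a summably weighted version of the energy of E.~Goles and J.~Olivos
\cite{GO}.

The averaging argument of \cite{DSM} charges an agent for as many
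mistakes as the length of its longest edge, and this length can have
infinite mean when $s\leq d+1$. For Theorem \ref{thm:fix} we use instead
the weighted energy of \cite{GH,TT}. The work lies in constructing
weights when the degrees and the numbers of mistakes are unbounded. In
case (a) we rely on the subexponential growth of long-range percolation,
due to P.~Trapman \cite{Trapman} (see also M.~Biskup \cite{Biskup}). In
case (b) we assign the variation of the weight along each edge to one of
its endpoints, and the exponent $s_*(d)$ comes from this assignment.

Theorem \ref{thm:stat} uses the averaging of \cite{NNS,DSN}. Its new
ingredient is a way of acting on a recent loss whose total expected cost
in energy is of the order of the degree, however long the edges are.
Switching between two modes in order to combine convergence in self-play
with a guarantee against other opponents is a familiar idea for finite
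games; see V.~Conitzer and T.~Sandholm \cite{CS}.

Section \ref{sec:model} sets up the model, and Section \ref{sec:strat}
defines the strategies. Section \ref{sec:space} contains the estimates
on the random graph. In Section \ref{sec:fix} we prove fixation under
(\ref{eq:decay}) and the optimality of $s_*(d)$. Section \ref{sec:stat}
treats translation invariant models.

\section{The model and the problem}\label{sec:model}
Let $d\geq1$. We write $|x|$ for the $\ell^1$ norm on $\Z^d$, $O$ for
the origin, $\Lambda_m(x)=\{y:|y-x|\leq m\}$ and
$\Lambda_m=\Lambda_m(O)$. Let $\G=(\Z^d,E)$ be a locally finite simple
random graph containing all nearest-neighbor edges. We write $x\sim y$
if $\{x,y\}\in E$, and set
\[
D_x=|\{y:y\sim x\}|\geq2,\qquad \rho_x=\max_{y\sim x}|x-y|\geq1 .
\]
The interaction is a function $j$ with $j(x,y)\in\{-1,+1\}$ if $x\sim y$
and $j(x,y)=0$ otherwise. It is \emph{symmetric} if $j(x,y)=j(y,x)$ for
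all $x,y$.

Agent $x$ starts with an action $\sigma_0(x)\in\{-1,+1\}$. It has a
rate-one Poisson clock with rings $t_{x,1}<t_{x,2}<\cdots$, of which
$N_x(t)$ lie in $[0,t]$. The clocks are independent of each other and of
all other data. We discard the null event on which two clocks ring
together or a clock rings at an integer time. At time $t_{x,n}$ the
agent chooses $u_{x,n}\in\{-1,+1\}$, and $\sigma_t(x)=u_{x,n}$ for
$t_{x,n}\leq t<t_{x,n+1}$. It then receives the reward
\[
h_{x,n}=\sgn f_{t_{x,n}}(x),\qquad\text{where}\qquad
f_t(x)=\sum_{y\sim x}j(x,y)\sigma_t(x)\sigma_t(y)
\]
and $\sgn0=0$. We drop the index $x$ when the agent is fixed.

A \emph{loss} is a negative reward. A \emph{change} is a jump of
$\sigma_t(x)$. It is \emph{profitable} if its reward is positive, and
\emph{unprofitable} otherwise. Let $M_x(t)$ be the number of changes of
$x$ up to time $t$, and $M_x=M_x(\infty)$.

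A \emph{strategy} gives $u_{x,n}$ as a measurable function of the times
$t_{x,1},\dots,t_{x,n}$, the earlier rewards of $x$, the earlier actions
in a ball centered at $x$, and possibly private data such as a coin
toss. The ball is called the \emph{window}. As in \cite{DSM}, a strategy
is \emph{admissible} if the radius of the window is nondecreasing and
almost surely has a finite limit. In all strategies constructed here the
window at the $n$th ring is contained in $\Lambda_n(x)$.

The game \emph{fixates} if $M_x<\infty$ for all $x$. Since reversing the
action of $x$ reverses its reward, a configuration $\sigma$ is a Nash
equilibrium exactly when $\sum_yj(x,y)\sigma(x)\sigma(y)\geq0$ for all
$x$. Hence, if the game fixates and every agent loses finitely often,
the limit is a Nash equilibrium. Our problem is to obtain these two
properties together.

With infinitely many agents there is no first decision, so the process
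has to be constructed. Given the clocks and the other data, we call
\emph{evolution} any family $(u_{x,n})$ in which every decision obeys
the strategy of its agent. A random evolution is \emph{non-anticipating}
if it is adapted to a filtration $(\F_t)$ for which the clocks are
independent rate-one Poisson processes and $(\G,j,\sigma_0)$ is
$\F_0$-measurable. The next lemma is a version of the graphical
construction of T.~E.~Harris \cite{Harris}.

\begin{lemma}\label{lem:exist}
Suppose that the window of each $x$ at its $n$th ring lies in
$\Lambda_n(x)$. Then an evolution exists. It is almost surely unique in
each of the following cases:
\begin{itemize}
\item[\rm(i)] the edges are independent and $\sup_x\E D_x<\infty$;
\item[\rm(ii)] for each integer $T$ there is $\varepsilon>0$ such that
  no decision before time $T$ uses a reward received in the same
  interval $[i\varepsilon,(i+1)\varepsilon)$, $i\in\Z$, as the decision.
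\end{itemize}
In these cases it is non-anticipating, and it commutes with translations
of the data if all agents use the same strategy.
\end{lemma}
\begin{proof}
Freeze the agents outside $\Lambda_R$ and let the others decide in
chronological order. Each decision is a function of finitely many
others, so every subsequential limit as $R\to\infty$ is an evolution.

Suppose that two evolutions differ at a ring of $x$ before time $T$.
Then they differ at an earlier ring of some $y$ such that
\begin{equation}\label{eq:dep}
|y-x|\leq N_x(T)\qquad\text{or}\qquad y\sim x .
\end{equation}
Iterating and erasing loops, we obtain infinitely many distinct sites
$x_0=x,x_1,\dots$, with rings at decreasing times in $[0,T]$, such that
each pair $(x_i,x_{i+1})$ satisfies (\ref{eq:dep}). In case (i), let $N$
be Poisson with mean $T$ and put $\mu=\sup_x\E D_x+\E|\Lambda_{N+1}|$.
The conditions for different $i$ involve different clocks and edges. By
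the Mecke formula, the expected number of such chains $x_0,\dots,x_n$ is
at most $\mu^nT^{n+1}/(n+1)!$, which tends to zero. In case (ii), work
in the first interval $[i\varepsilon,(i+1)\varepsilon)$ in which the
evolutions differ. There only the first alternative of (\ref{eq:dep}) is
needed, and the same bound holds with $\mu=\E|\Lambda_{N+1}|$.

A unique evolution is the limit of the finite systems, so it is
measurable and non-anticipating. Uniqueness also gives the assertion on
translations.
\end{proof}

\section{Admissible strategies and the elimination of losses}
\label{sec:strat}
We begin with the strategy of \cite{DSM}, amended at ties, which we
denote by $\pi$. Agent $x$ keeps a radius $m$, initially $1$, and a
record of triples (configuration, action, reward). Write $\eta_n^m$ for
the restriction of $\sigma_{t_n-}$ to $\Lambda_m(x)$; it includes the
action of $x$ itself. At its first ring the agent plays a prescribed
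\emph{first move} $u_1$ and records $(\eta_1^1,u_1,h_1)$. In \cite{DSM}
the first move is a fair coin toss, while here it is arbitrary. At time
$t_n$, $n\geq2$, there are two possibilities.
\begin{itemize}
\item No recorded triple begins with $\eta_n^m$. The agent plays
  $u_n=u_{n-1}$ and records $(\eta_n^m,u_n,h_n)$.
\item A triple $(\eta_n^m,u,h)$ is recorded. The agent plays $u_n=uh$ if
  $h\neq0$, and $u_n=u_{n-1}$ if $h=0$. If the result is a loss or an
  unprofitable change, it records $(\eta_n^{m+1},u_n,h_n)$ and replaces
  $m$ by $m+1$.
\end{itemize}
The original rule plays $u_n=u$ when $h=0$, and increases $m$ only after
a loss. The two rules coincide until a reward equals zero. Some
amendment is necessary, because under the original rule late changes
need not lower the energy, as they are asserted to do in the proof of
\cite[Theorem~3]{DSM}.

\begin{prop}\label{prop:ties}
Let $d=2$, let the edges be independent with probabilities $|x-y|^{-9}$,
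and let $j=1$ on all edges. Let the initial actions and first moves be
independent fair signs, independent of $\G$. If all agents use the
original rule, then $\P(M_O=\infty)>0$.
\end{prop}
\begin{proof}
Put $y_i=(10i,0)$ for $1\leq i\leq4$. Surround each
$z\in\{O,y_1,\dots,y_4\}$ by four disjoint blocks, namely
$z+\{1,2\}\times\{0,1\}$ and its rotations about $z$ by right angles.
Each block contains one nearest neighbor of $z$. Let $F$ consist of the
five sites and their blocks. The following conditions hold together with
positive probability.
\begin{itemize}
\item The edges of length greater than one that meet $F$ are exactly the
  four edges $\{O,y_i\}$.
\item Initially $O$ plays $+$ and $(y_1,\dots,y_4)$ play $(-,-,-,+)$.
  The blocks of $y_1$ and $y_2$, and two of the blocks of $O$, play $+$.
  The other blocks play $-$.
\item In $F$, every first move repeats the initial action.
\item The first nine rings among $O,y_1,y_2,y_4$ come in the order
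  $O,O,y_1,y_1,y_2,y_2,O,y_4,y_4$.
\end{itemize}
An agent of a block agrees with at least two of its four neighbors as
long as its block has not changed. It does not change before its first
loss, so no block ever changes. The sign of the reward of $y_i$ is
therefore decided by its own action and its blocks. Each of
$y_1,y_2,y_4$ changes at its second ring and never again, and $y_3$
never changes.

The sum of the actions of the neighbors of $O$ is initially $-2$. At its
first ring $O$ records a loss in the configuration in which it plays
$+$, and at its second it makes a profitable change. At its third ring
the sum is $+2$, and it records a loss in the configuration in which it
plays $-$. After $y_4$ has changed, the sum is $0$ forever. Both records
now prescribe a change, and a zero reward does not enlarge the window.
Thus $O$ changes at every later ring.
\end{proof}

We next define the strategies $\pi_A$ used in Section \ref{sec:stat}.
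The parameter is a set $A\subseteq\{1,2,4,8,\dots\}$. Agent $x$ keeps a
counter $k$, a list of configurations, and a mode, which is either
\emph{cautious} or \emph{confident}. It starts cautious with $k=0$. Time
is cut into \emph{periods} $[i,i+1)$, and the counter, list and mode are
revised only at the end of a period.
\begin{itemize}
\item In a cautious period, the agent changes at $t_n$ if and only if it
  has not yet changed in this period, $n\geq2$, and
  \begin{equation}\label{eq:quick}
  h_{n-1}<0,\qquad 2^{-k-2}\leq t_n-t_{n-1}\leq2^{-k-1}.
  \end{equation}
  If it has changed, then $k$ increases by one at the end of the period.
  If moreover the new value belongs to $A$, the agent becomes confident,
  with an empty list.
\item In a confident period, the agent changes at $t_n$ if and only if
  $\eta_n^k$ is on the list. If some change in the period was
  unprofitable, it becomes cautious at the end of the period. Otherwise
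  it adds to the list every $\eta_n^k$ at which it lost during the
  period.
\end{itemize}
A maximal run of confident periods is called a \emph{trial}. An agent
using $\pi_\emptyset$ makes no trials and never looks at anybody else.

\begin{thm}\label{thm:loss}
Let $\G$ and $j$ be arbitrary, with $j$ not necessarily symmetric.
\begin{itemize}
\item[\rm(i)] Suppose that $x$ uses $\pi$. Whatever the others do, its
  radius never exceeds $\rho_x$, it makes at most $\rho_x$ unprofitable
  changes, and it loses at most $\sum_{m=1}^{\rho_x}2^{|\Lambda_m|}$
  times.
\item[\rm(ii)] Suppose that $x$ uses $\pi_A$ in a non-anticipating
  evolution. Almost surely, if its counter stays bounded, it loses
  finitely often. If $A$ is infinite, the counter does stay bounded.
\end{itemize}
In particular, all these strategies are admissible.
\end{thm}
\begin{proof}
(i) If $m\geq\rho_x$, the configuration of the window determines
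$\sum_yj(x,y)\sigma(y)$. When $(\eta_n^m,u,h)$ is recorded, this sum has
sign $uh$. The agent then either wins, or keeps its action and receives
zero. So $m$ increases at most $\rho_x-1$ times. Every unprofitable
change other than the first move increases $m$, and every loss adds a
new configuration to the record.

(ii) If the counter is bounded, then the counter and the mode are
eventually constant. Suppose that the final mode is confident. In the
last trial, each period with a loss adds a new element to the list, and
this can happen only finitely often.

Now fix $k$. Given $\F_{t_{n-1}}$, the event (\ref{eq:quick}) has
probability $c_k\ind\{h_{n-1}<0\}$, with $c_k>0$. By the conditional
Borel--Cantelli lemma, infinitely many losses almost surely produce
infinitely many occurrences of (\ref{eq:quick}). This is impossible if
the agent is eventually cautious with counter $k$.

Finally, a trial with $k\geq\rho_x$ never ends. Indeed, a listed
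configuration is one in which the agent kept its action and lost, and
the window contains all its neighbors, so changing in that configuration
is profitable. Hence the counter cannot pass an element of $A$ that is
at least $\rho_x$.
\end{proof}

\section{Spatial estimates on the random graph}\label{sec:space}
In this section we assume (\ref{eq:decay}) for all $x\neq y$, with
$C\geq1$, and we refer to the cases (a) and (b) of the introduction. The
letter $c$ denotes finite constants depending only on $d$, $s$ and $C$.

Call a function $\varphi:\Z^d\to[0,\infty)$ \emph{flat} if the edges of
$\G$ can be oriented so that
\begin{equation}\label{eq:flat}
\sum_{y:\,x\to y}|\varphi(x)-\varphi(y)|\leq\frac14
\qquad\text{for all }x .
\end{equation}
We need flat functions that grow fast enough to make the sum
\[
S(\varphi)=\sum_xe^{-\varphi(x)}D_x\rho_x
\]
finite.

\begin{thm}\label{thm:flat}
Assume {\rm(\ref{eq:decay})} and either {\rm(a)} or {\rm(b)}, and let
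$o\in\Z^d$. There is a function $\varphi_o$, depending measurably on
$\G$, which almost surely is flat and satisfies $\varphi_o(o)=0$ and
$S(\varphi_o)<\infty$. In case {\rm(a)},
$\sup_o\E S(\varphi_o)^q<\infty$ for all $0<q<s-d$.
\end{thm}

Two lemmas prepare case (a). Let $\Gamma_n$ be the ball of radius $n$
about $o$ in the graph distance, and put
\[
R_n=\max_{x\in\Gamma_n}|x-o|,\qquad
p(z)=\min\{1,C|z|^{-s}\},\qquad \lambda=\sum_{z\neq O}p(z).
\]
We use the inequality of van den Berg and Kesten \cite{BK}: for
independent edges, the probability that finitely many increasing events
are witnessed by pairwise disjoint finite sets of edges is at most the
product of their probabilities. The first lemma is essentially in
\cite{Trapman}, and (\ref{eq:trap}) is the estimate of Lemma~3.1 there.
We include a short proof, with the moments that we need.

\begin{lemma}\label{lem:growth}
In case {\rm(a)}, for every integer $m\geq1$ and every $0<q<s-d$, both
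$\E|\Gamma_n|^m$ and $\E R_n^q$ grow subexponentially in $n$, uniformly
in $o$.
\end{lemma}
\begin{proof}
Both quantities increase when edges are added. We may therefore assume
that the edge probabilities equal $p(x-y)$ and that $o=O$. Put
$g_n=\E|\Gamma_n|\leq1+\lambda+\dots+\lambda^n$. Splitting a shortest
path in two and applying the inequality of \cite{BK} gives
$g_{n+n'}\leq g_ng_{n'}$. Hence $\gamma=\lim n^{-1}\log g_n$ exists in
$[0,\infty)$.

A self-avoiding path from $O$ to $x\neq O$ with at most $n$ edges
contains an edge of length at least $|x|/n$. Summing over the position
and the endpoints of this edge, we get from the same inequality
\begin{equation}\label{eq:trap}
\P(x\in\Gamma_n)\leq K_n|x|^{-s},\qquad
K_n=Cn^s\sum_{i=0}^{n-1}g_ig_{n-1-i}.
\end{equation}
Here $K_n\geq1$ and $\limsup n^{-1}\log K_n\leq\gamma$. Summing
$\min\{1,K_n|x|^{-s}\}$ over $x$ gives $g_n\leq cK_n^{d/s}$. Thus
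$\gamma\leq\gamma d/s$, and $\gamma=0$. By (\ref{eq:trap}) we also have
$\P(R_n>r)\leq cK_nr^{d-s}$ for $r\geq1$, which proves the claim on
$R_n$.

For the higher moments we use the tree-graph argument of \cite{AN}.
Given $x_1,\dots,x_m\in\Gamma_n$, join them to $O$ in a breadth-first
search tree. Cut the union of these paths at the $x_i$ and at the branch
points. This leaves at most $2m$ edge-disjoint paths, each with at most
$n$ edges. The number of patterns in which they can be attached to each
other and to the labels $x_i$ depends only on $m$. For each pattern,
apply the inequality of \cite{BK} and sum over the endpoints, starting
from the leaves. The result is at most $g_n^{2m}$.
\end{proof}

The second lemma is a standard estimate of the kind used for greedy
lattice animals \cite{CGGK}.

\begin{lemma}\label{lem:paths}
In case {\rm(a)} there is $\kappa=\kappa(\lambda)$ with the following
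property. The event $B_n$ that some self-avoiding path
$o=x_0,x_1,\dots,x_n$ of $\G$ has $\sum_{i=1}^nD_{x_i}>\kappa n$
satisfies $\P(B_n)\leq e^{-n}$.
\end{lemma}
\begin{proof}
Fix distinct sites $o=x_0,\dots,x_n$. Let $W$ count the edges that meet
$\{x_1,\dots,x_n\}$ and are not of the form $\{x_{i-1},x_i\}$. Then
$\sum_{i=1}^nD_{x_i}\leq2n+2W$, and $W$ is independent of the edges of
the path. It is a sum of independent indicators with total mean at most
$\lambda n$, so $\E e^W\leq e^{2\lambda n}$. Summing over the sites,
\[
\P(B_n)\leq\lambda^n\exp\big(2\lambda n-(\kappa/2-1)n\big),
\]
and it suffices to take $\kappa$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flat} in case {\rm(a)}]
Define
\[
\varphi_o(x)=\inf\sum_{i=1}^n\frac1{4D_{x_i}},
\]
the infimum being over all paths $o=x_0,\dots,x_n=x$ of $\G$. For
$y\sim x$ we have $\varphi_o(x)-\varphi_o(y)\leq1/(4D_x)$. Orienting
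each edge towards an endpoint with the smaller value of $\varphi_o$
gives (\ref{eq:flat}).

Let $x$ be at graph distance $n$ from $o$. Outside $B_n$, the
Cauchy--Schwarz inequality, applied to the first $n$ steps of any
self-avoiding path from $o$ to $x$, gives $\varphi_o(x)\geq
n/(4\kappa)$. Also $D_x\leq|\Gamma_{n+1}|$ and $\rho_x\leq2R_{n+1}$.
Therefore
\[
S(\varphi_o)\leq2\sum_{n\geq0}\big(e^{-n/(4\kappa)}+\ind_{B_n}\big)
R_{n+1}|\Gamma_{n+1}|^2 .
\]
Let $0<q<s-d$. By H\"older's inequality and Lemmas \ref{lem:growth} and
\ref{lem:paths}, the $q$th moment of the $n$th term decays exponentially
in $n$, uniformly in $o$. We conclude by Minkowski's inequality if
$q\geq1$, and by subadditivity of $t\mapsto t^q$ if $q<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flat} in case {\rm(b)}]
Set
\[
\theta=\max_{0\leq b\leq1}\ \min\Big\{(d+1)b,\
\frac{d-1+(d+3-s)b}2\Big\}.
\]
The first entry is less than $1$ for $b<1/(d+1)$. The second is affine
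in $b$. It is less than $1$ at $b=1/(d+1)$ because $s>d^2-d$, and at
$b=1$ because $s>2d$. Hence $0\leq\theta<1$. Put $\delta=(1-\theta)/2$.

\emph{The orientation.} For $\ell\in\{1,2,4,\dots\}$, say that an edge
has class $\ell$ if its length lies in $[\ell,2\ell)$. Let $D_x^\ell$ be
the number of such edges at $x$, so that $D_x^\ell\leq c\ell^d$ and
$\E D_x^\ell\leq c\ell^{d-s}$. Orient each edge of class $\ell$ towards
an endpoint with the larger value of $D^\ell$. (Ordering vertices by
degree is a classical device in subgraph counting \cite{CN}.) Let
$\vec D_x^\ell$ be the number of edges of class $\ell$ oriented away
from $x$. Each of them ends at a site $y$ with
$D_y^\ell\geq D_x^\ell\geq\vec D_x^\ell$, whence
\begin{equation}\label{eq:out}
(\vec D_x^\ell)^2\leq\sum_{y:\,|y-x|<2\ell}D_y^\ell .
\end{equation}

\emph{The function.} Call an integer $r\geq1$ \emph{good} if
\begin{equation}\label{eq:good}
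\sum_{y:\,||y|-r|\leq4\ell}D_y^\ell\leq r^{d-1+\delta}\ell^{d+1-s}
\qquad\text{for all classes }\ell\leq r .
\end{equation}
The left side has mean at most $cr^{d-1}\ell^{d+1-s}$. So $r$ fails to
be good with probability at most $cr^{-\delta}(1+\log r)$. By Markov's
inequality and the Borel--Cantelli lemma, almost surely at least half of
the integers in $[2^i,2^{i+1})$ are good for all large $i$.

For $x\neq O$ we have $\P(\rho_x>|x|/4)\leq c|x|^{d-s}$, which is
summable since $s>2d$. So almost surely only finitely many sites have
$\rho_x>|x|/4$; call them exceptional. Let $r_0$ be the least integer
that exceeds $|o|$, exceeds $|x|+\rho_x$ for every exceptional $x$, and
exceeds a large constant fixed below. Define
\[
\varphi_o(x)=\sum_{\substack{r_0\leq r<|x|\\ r\text{ good}}}r^{\delta-1}.
\]
Then $\varphi_o(o)=0$. For all but finitely many $x$ we have
$\varphi_o(x)\geq|x|^\delta/8$ and $D_x\rho_x\leq c|x|^{d+1}$. Hence
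$S(\varphi_o)<\infty$.

\emph{Flatness.} Fix $x$, write $n=|x|$, and consider a class $\ell$
that makes a nonzero contribution to the sum in (\ref{eq:flat}). Then a
good $r\geq r_0$ lies between $|x|$ and $|y|$ for some edge $\{x,y\}$ of
that class. In particular $x$ is not exceptional, and
\[
3n/4\leq r\leq5n/4,\qquad \ell\leq n/4\leq r,\qquad |r-n|\leq2\ell .
\]
The sum in (\ref{eq:out}) is thus part of the sum in (\ref{eq:good}).
Writing $\ell=n^b$ with $0\leq b\leq1$, we obtain
\[
\ell\,\vec D_x^\ell\leq
c\min\big\{\ell^{d+1},\ n^{(d-1+\delta)/2}\ell^{(d+3-s)/2}\big\}
\leq cn^{\theta+\delta/2}.
\]
Along an edge of class $\ell$ at $x$, the function $\varphi_o$ varies by
at most $2\ell(3n/4)^{\delta-1}$. The class therefore contributes at
most $cn^{\theta+3\delta/2-1}=cn^{-\delta/2}$. There are at most
$1+\log_2n$ contributing classes, and $n\geq4r_0/5$. So (\ref{eq:flat})
holds if the constant in the definition of $r_0$ is large enough.
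\end{proof}

\section{Fixation}\label{sec:fix}
Throughout this section every agent uses $\pi$. Recall that
$s_*(d)=\max\{2d,d^2-d\}$.

\begin{thm}\label{thm:fix}
Let $d\geq1$. Assume {\rm(\ref{eq:decay})} and one of the following:
\begin{itemize}
\item[\rm(a)] the edges are independent and $s>d$;
\item[\rm(b)] $s>s_*(d)$.
\end{itemize}
There are almost surely finite random variables $Z_x$, functions of $\G$
alone, such that the following holds for almost every realization of the
graph and the clocks. For every symmetric $j$, every initial
configuration, every choice of first moves and every evolution under
$\pi$,
\[
M_x\leq Z_x\qquad\text{for all }x\in\Z^d,
\]
and $\sigma_t$ converges to a Nash equilibrium. In case {\rm(a)},
$\sup_x\E Z_x^q<\infty$ for all $0<q<s-d$.
\end{thm}

We first record how the energy of an edge is shared between its
endpoints. Define
\[
J_t(x,y)=\sum_{\tau\leq t:\ x\text{ changes at }\tau}
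j(x,y)\sigma_\tau(x)\sigma_\tau(y).
\]
When $x$ or $y$ changes, the product $j(x,y)\sigma(x)\sigma(y)$ jumps by
twice its new value. Its total increment on $[0,t]$ is at most $2$. For
symmetric $j$ this gives
\begin{equation}\label{eq:edge}
J_t(x,y)+J_t(y,x)\leq\ind\{x\sim y\}.
\end{equation}
The following lemma is deterministic.

\begin{lemma}\label{lem:energy}
Let $j$ be symmetric and let $\varphi$ be flat, with $S(\varphi)<\infty$
and
\begin{equation}\label{eq:clocks}
\sum_xe^{-\varphi(x)}D_xN_x(t)<\infty\qquad\text{for all }t .
\end{equation}
If every agent $x$ makes at most $\rho_x$ unprofitable changes, then
\[
\sum_xe^{-\varphi(x)}M_x\leq5S(\varphi).
\]
\end{lemma}
\begin{proof}
Put $v(x)=e^{-\varphi(x)}$. Give an edge oriented as $x\to y$ the weight
$w(x,y)=w(y,x)=v(y)$. Since $|e^z-1|\leq2|z|$ for $|z|\leq1$, condition
(\ref{eq:flat}) implies
\begin{equation}\label{eq:weights}
\sum_{y\sim x}|w(x,y)-v(x)|\leq v(x)/2 .
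\end{equation}
Hence, at any change of $x$,
\[
\sum_{y\sim x}w(x,y)j(x,y)\sigma_\tau(x)\sigma_\tau(y)
\geq v(x)\big(f_\tau(x)-\tfrac12\big).
\]
We have $f_\tau(x)\geq1$ if the change is profitable, and
$f_\tau(x)\geq-D_x$ in any case. Summing over the changes up to time
$t$,
\[
\sum_{y\sim x}w(x,y)J_t(x,y)\geq
v(x)\big(\tfrac12M_x(t)-(D_x+1)\rho_x\big).
\]
Now sum over $x$. The double sum on the left converges absolutely, by
(\ref{eq:clocks}), (\ref{eq:weights}) and $|J_t(x,y)|\leq N_x(t)$. We
may thus group its terms by edges. By (\ref{eq:edge}) it is at most the
total weight of the edges, which is at most
$\frac12\sum_xv(x)(D_x+\frac12)$. Since $D_x\geq2$ and $\rho_x\geq1$,
\[
\sum_xv(x)M_x(t)\leq\sum_xv(x)\big(D_x+\tfrac12+2(D_x+1)\rho_x\big)
\leq5S(\varphi).
\]
Let $t\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fix}]
Take $\varphi_o$ from Theorem \ref{thm:flat} and set
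$Z_o=5S(\varphi_o)$. Given $\G$, the sum in (\ref{eq:clocks}) with
$\varphi=\varphi_o$ has mean at most $tS(\varphi_o)$. So, outside a null
event that involves only the graph and the clocks, (\ref{eq:clocks})
holds for all $o$ and all $t$. Theorem \ref{thm:loss}(i) and Lemma
\ref{lem:energy} now give $M_o\leq Z_o$, because $\varphi_o(o)=0$. Every
agent loses finitely often, so the limit is a Nash equilibrium.
\end{proof}

\begin{rmk}
The strategy entered the bound $M_x\leq Z_x$ only through the number of
unprofitable changes. The same bound therefore holds for
zero-temperature Glauber dynamics in which ties leave the spin
unchanged.
\end{rmk}

We now show that $s_*(d)$ is the true threshold in case (b).

\begin{thm}\label{thm:sharp}
Let $0<s<s_*(d)$, or let $d\geq3$ and $s=s_*(d)$. There are a random
graph satisfying {\rm(\ref{eq:decay})} for some $C$, and a deterministic
initial configuration, with the following property. If $j=1$ on all
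edges and every first move repeats the initial action, then almost
surely, in every evolution under $\pi$, infinitely many agents change
infinitely often.
\end{thm}

The graph contains a sequence of groups, each of which dictates the
action of the preceding one. This mechanism appears in
\cite[Example~1.2]{BCOTT}, with groups of exponentially growing size.
Here the groups grow linearly, and they are placed at random in $\Z^d$
so that each particular edge is unlikely.

\begin{proof}
\emph{The graph.} Choose $\alpha\geq1/d$ such that
\begin{equation}\label{eq:alpha}
s\leq2d+(d-3)/\alpha .
\end{equation}
For $d\geq3$ take $\alpha=1/d$, and for $d\leq2$ take $\alpha$ large. In
this proof $c$ may depend on $\alpha$. Put
$\ell_n=\lceil(d+1)n^\alpha\rceil$ and $L_n=\ell_1+\dots+\ell_n$, with
$L_0=0$. The $n$th \emph{slab} is the set of sites whose first
coordinate lies in $[L_{n-1},L_n)$. Let $\Theta$ be uniform on
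$[0,1]^{d-1}$, and consider the cube
\[
\Delta_n=\big(L_{n-1},\lfloor L_n\Theta\rfloor\big)
+\{0,\dots,\ell_n-1\}^d
\]
in the $n$th slab. Integer parts are taken coordinatewise, and $\Theta$
is absent if $d=1$. Given $\Theta$, choose independently a uniform
subset $Q_n\subseteq\Delta_n$ of size $(d+1)n$ for each $n\geq1$. Let
$\G$ consist of the nearest-neighbor edges and of all edges between
$Q_n$ and $Q_{n+1}$, $n\geq1$.

Let $x$ and $y$ lie in slabs $n$ and $n+1$. We have
$\P(x\in\Delta_n)\leq(\ell_n/L_n)^{d-1}\leq cn^{1-d}$. So, by
(\ref{eq:alpha}),
\[
\P(x\in Q_n,\ y\in Q_{n+1})\leq cn^{1-d}\big(n^{1-\alpha d}\big)^2
\leq cn^{-\alpha s}.
\]
This probability vanishes unless $|x-y|\leq cn^\alpha$. Hence
(\ref{eq:decay}) holds.

An agent of $Q_n$ is linked to all of $Q_{n+1}$ and to at most
$(d+1)(n-1)+2d=|Q_{n+1}|-2$ other sites. When all of $Q_{n+1}$ plays
$u$, such an agent therefore wins by playing $u$ and loses by playing
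$-u$. We draw two consequences, both valid in every evolution.

\emph{A long unanimous stretch lasts a long time.} Suppose that
$Q_m,\dots,Q_{m'}$ all start with the same action. An agent whose first
move repeats its initial action does not change as long as all its
earlier rewards are positive. So, for $m\leq n<m'$, the first change in
$Q_n$ can occur only at a ring of $Q_n$ later than the first change in
$Q_{n+1}$. Let $\zeta_{m',m'}$ be the first ring in $Q_{m'}$, and let
$\zeta_{n,m'}$ be the first ring in $Q_n$ after $\zeta_{n+1,m'}$. Then
$Q_m$ does not change before $\zeta_{m,m'}$. This time is a sum of
independent exponential variables with rates $(d+1)n$, $m\leq n\leq m'$.
As $m'\to\infty$ its mean diverges and its variance stays bounded, so it
tends to infinity in probability.

\emph{A group that stays unanimous converts the earlier groups.} The
values of $\rho_x$ on $Q_1\cup\dots\cup Q_{m-1}$ have a deterministic
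bound. By Theorem \ref{thm:loss}(i), these agents together lose at most
$\beta_m$ times, where $\beta_m$ is deterministic. Call a time interval
an \emph{$m$-sweep} if during it all clocks of $Q_{m-1}$ ring, afterwards
all clocks of $Q_{m-2}$ ring, and so on down to $Q_1$. Among $\beta_m+1$
disjoint $m$-sweeps there is one in which none of these agents loses. If
all of $Q_m$ plays $u$ throughout that sweep, then all of
$Q_1,\dots,Q_{m-1}$ play $u$ at its end.

\emph{The initial configuration.} Put $n_1=2$ and $T_0=0$. Given $n_k$
and $T_{k-1}$, choose $T_k>T_{k-1}+1$ so that $(T_{k-1},T_k)$ contains
$\beta_{n_k}+1$ disjoint $n_k$-sweeps with probability at least
$1-2^{-k}$. Then choose $n_{k+1}>n_k$ so that
$\P(\zeta_{n_k,n_{k+1}-1}\leq T_k)\leq2^{-k}$. Let the initial action be
$(-1)^k$ in the slabs numbered $n_k,\dots,n_{k+1}-1$, and $+1$ at all
remaining sites. By the Borel--Cantelli lemma, almost surely, for all
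large $k$ there is a time in $(T_{k-1},T_k)$ at which all of
$Q_1,\dots,Q_{n_k-1}$ play $(-1)^k$. Thus every agent of every $Q_n$
changes infinitely often.
\end{proof}

\begin{rmk}
Theorems \ref{thm:fix} and \ref{thm:sharp} leave open only the value
$s=2d$ in dimensions one and two, for dependent edges and arbitrary
initial data. Theorem \ref{thm:sharp} uses specially chosen initial
data. We do not claim that $s_*(d)$ is the threshold when the initial
actions and first moves are independent fair signs.
\end{rmk}

\section{Fixation without a decay assumption}\label{sec:stat}
We now drop (\ref{eq:decay}) and let every agent use $\pi_A$. The
counter at time $t$ is at most $t$. Hence Lemma \ref{lem:exist}(ii)
applies with $\varepsilon=2^{-T-2}$, and the evolution is almost surely
unique on every locally finite graph. Write $D=D_O$ and
$\nu(m)=|A\cap[1,m]|$.

\begin{thm}\label{thm:stat}
Suppose that $j$ is symmetric, that the joint law of $(\G,j,\sigma_0)$
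is translation invariant, and that $\E D<\infty$. If all agents use
$\pi_A$, then
\begin{equation}\label{eq:mean}
\E M_O\leq23\,\E D+6\,\E[D\,\nu(D)].
\end{equation}
If the right side is finite, the game almost surely fixates at a Nash
equilibrium. This is the case
\begin{itemize}
\item[\rm(i)] for $A=\emptyset$;
\item[\rm(ii)] for some infinite $A$ depending only on the law of $D$;
\item[\rm(iii)] for $A=\{1,2,4,\dots\}$, provided that
  $\E[D\log D]<\infty$.
\end{itemize}
\end{thm}

The proof rests on bounds for the cost of mistakes in the two modes. We
consider the agent at $O$. If it makes a cautious change at $t_n$, let
$W_n$ be the number of its neighbors whose clocks ring in
$(t_{n-1},t_n)$. Let $W$ be the sum of the $W_n$ over all cautious
changes. Let $U(t)$ be the number of unprofitable changes made in
confident periods up to time $t$.

\begin{lemma}\label{lem:cost}
We have $\E W\leq\E D$ and
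$\E[(D+1)U(t)]\leq3\,\E[D\,\nu(M_O(t))]$.
\end{lemma}
\begin{proof}
Let $H_{n,k}$ be the event that the agent makes a cautious change at
$t_n$ with counter $k$. This event is determined by $\F_{t_{n-1}}$ and
$t_n$. Given these, the clocks of the other agents after $t_{n-1}$ are
rate-one Poisson processes. By (\ref{eq:quick}),
\[
\E[W_n\ind_{H_{n,k}}]\leq2^{-k-1}\E[D\ind_{H_{n,k}}].
\]
For each $k$, at most one of the events $H_{n,k}$ occurs. Summing over
$n$ and then over $k\geq0$ gives the first bound.

Let $\tau_i$ be the time of the first unprofitable change in the $i$th
trial, with $\tau_i=\infty$ if there is none. This is a stopping time,
and the trial ends by time $\tau_i+1$. Given $\F_{\tau_i}$, on
$\{\tau_i<\infty\}$, the expected number of rings of $O$ in
$[\tau_i,\tau_i+1]$ is $2$. Hence
\[
\E[(D+1)U(t)]\leq2\,\E\big[(D+1)\,|\{i:\tau_i\leq t\}|\big].
\]
The counter at time $t$ is at most $M_O(t)$, so at most $\nu(M_O(t))$
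trials have begun by then. Finally, $2(D+1)\leq3D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stat}]
By Lemma \ref{lem:exist}, the joint law of the data and the evolution is
translation invariant. Therefore $\E J_t(y,O)=\E J_t(O,-y)$. Also
$\sum_y\E|J_t(O,y)|\leq t\,\E D<\infty$. Taking $x=O$ in
(\ref{eq:edge}), summing over $y$ and taking expectations, we get
\begin{equation}\label{eq:mtp}
\E\sum_{\tau\leq t:\ O\text{ changes at }\tau}f_\tau(O)
=\sum_y\E J_t(O,y)\leq\frac12\,\E D .
\end{equation}

At a cautious change at $t_n$ we have $f_{t_{n-1}}(O)\leq-1$, and at
most $W_n$ neighbors have changed since $t_{n-1}$. Thus
$f_{t_n}(O)\geq1-2W_n$. At a confident change, $f_\tau(O)$ is at least
$1$ if the change is profitable, and at least $1-(D+1)$ otherwise. So
the sum on the left of (\ref{eq:mtp}) is at least
$M_O(t)-2W-(D+1)U(t)$. Lemma \ref{lem:cost} gives
\begin{equation}\label{eq:boot}
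\E M_O(t)\leq\frac52\,\E D+3\,\E[D\,\nu(M_O(t))].
\end{equation}
The set $A$ consists of powers of two, and $\log_2z\leq2+z/6$ for $z>0$.
Hence, for every $m\geq0$,
\[
\nu(m)\leq\nu(D)+1+\log_2\max\{1,m/D\}\leq\nu(D)+3+\frac m{6D}.
\]
Substituting in (\ref{eq:boot}), we find
\[
\E M_O(t)\leq\frac{23}2\,\E D+3\,\E[D\,\nu(D)]+\frac12\,\E M_O(t).
\]
As $\E M_O(t)\leq t$, we may subtract the last term. Letting
$t\to\infty$ proves (\ref{eq:mean}).

If the bound is finite, then almost surely every $M_x$ is finite and
every counter is bounded. By Theorem \ref{thm:loss}(ii), every agent
loses finitely often, so the limit is a Nash equilibrium.

Assertions (i) and (iii) follow from $\nu=0$ and $\nu(D)\leq1+\log_2D$,
respectively. For (ii), write
\[
\E[D\,\nu(D)]=\sum_{k\in A}\E[D\ind\{D\geq k\}].
\]
The expectation in the summand tends to zero as $k\to\infty$, so the sum
is finite for a sufficiently sparse infinite $A$.
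\end{proof}

\begin{rmk}
If the edges are independent, local finiteness already gives
$\E D<\infty$, by the second Borel--Cantelli lemma, and then
$\E D^2\leq\E D+(\E D)^2$. So the single strategy in (iii) fixates in
every translation invariant model with independent edges and symmetric
interactions for which the game is defined. By Theorem
\ref{thm:loss}(ii), it also eliminates losses against arbitrary
non-anticipating opponents, even for asymmetric interactions.
\end{rmk}

\begin{rmk}
We do not know whether one infinite set $A$ works for all laws with
$\E D<\infty$. Nor do we know whether $\pi$ itself fixates for
independent translation invariant edges whose probabilities are summable
but satisfy (\ref{eq:decay}) for no $s>d$.
\end{rmk}

\end{document}
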